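# Arbitrarily Varying Channels with a Listening Encoder: Coding without Common Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when an encoder that hears the jammer can do without common randomness, and answer this question in two models.

The first is the finite-alphabet arbitrarily varying channel (AVC) under input and state constraints, with average error and a jammer that does not observe the transmission. As usual, both budgets are positive and each alphabet has a zero-cost symbol. We prove that with causal state information at the encoder, the deterministic code capacity equals the random code capacity for every channel, symmetrizable or not. The equality survives any fixed delay, and any noisy observation of the state whose transition matrix has full row rank. This rank condition is necessary for equality to hold for all channels. The equality extends to broadcast channels and to full-rank noisy feedback.

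The second is the Gaussian AVC under total energy constraints, in which the encoder and the jammer overhear each other, each with independent Gaussian noise and a fixed delay of at least one symbol. The encoder may randomize privately. We prove that the capacity is positive if and only if the encoder has more power, less listening noise, or a shorter delay than the jammer. In the last two cases, however strong the jammer is, the capacity is within $1/d_j$ bits of the classical random code capacity, where $d_j$ is the jammer's delay.

# Introduction

A jammer can harm a receiver by adding noise or by impersonating the sender. The AVC of Blackwell, Breiman and Thomasian [4] captures both attacks. Impersonation fails against random codes, where the terminals share randomness that is hidden from the jammer. For deterministic codes without constraints, Ahlswede [1] showed that the capacity is either zero or the random code capacity. Ericson [14] and Csiszár and Narayan [10] identified the first case with symmetrizability. Under constraints, the capacity may also lie strictly between these values [9, 10]. On the Gaussian AVC, it vanishes whenever the jammer is at least as strong as the sender [11].

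Several works give the encoder side information (SI) in the absence of constraints. Non-causal SI is treated in [2], causal SI in [8], noisy non-causal SI in [6], and noiseless feedback in [3].

Pereg and Steinberg [21] combined causal SI with constraints. They bounded the random code capacity and gave a lower bound on the deterministic code capacity. They showed that the two capacities agree if there is no input constraint and some channel of Shannon strategies [22] is non-symmetrizable. For the unconstrained degraded broadcast channel, they showed that the two capacity regions agree unless the deterministic one has an empty interior. The general relation between the two capacities remained open. The difficulty is that Ahlswede's Elimination Technique sends a code index in a short prefix, on which a constrained jammer can concentrate its budget.

Our first result settles this question: the two capacities coincide for every channel. We spread the code index thinly over the whole block, together with a random tag. The jammer can forge such announcements cheaply. However, the encoder detects the forgeries, and names their tags in its later announcements. The jammer cannot name the true tag in return. The decoder therefore trusts the last announcement that names all earlier ones. Memory of past states is essential here, and we give an example where Shannon strategy codes achieve no positive rate although the capacity is positive.

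This argument relies on a jammer that does not listen. In our second model, the jammer listens too. Jammers with delayed, causal or noisy observations are studied in [12, 13, 19, 23], where the encoder does not observe the jammer. We let both parties listen over a Gaussian channel, and determine exactly when the capacity is positive. The encoder must be louder, sharper or faster than the jammer. Any one of these advantages suffices, however small it is and however large the two disadvantages are.

Several tools are borrowed. Hashing to resolve a list follows Langberg [18], and hiding control information inside a codeword follows Guruswami and Smith [15]. Fresh private randomness against a delayed jammer is used in [12, 13]. Our protocol for the sharper listener adapts Maurer's authentication from correlated data [20], in the format of Lamport's signatures [17]. The protocol for the faster listener draws on distance bounding [5] and on the uncancellable signals of [7].

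Chapter 1 treats finite alphabets, and Chapter 2 treats the Gaussian channel. The proofs are given in the appendices.

# Chapter 1. Causal Side Information and Deterministic Codes

## 1.1 Definitions and Previous Results

### 1.1.1 Notation

In this chapter all alphabets are finite. We write $x^i=(x_1,\dots,x_i)$ and $[1:k]=\{1,\dots,k\}$. Logarithms are to base 2, and $h(\cdot)$ is the binary entropy function.

### 1.1.2 Channel Description

The channel $W(y|x,s)$ is memoryless. The jammer chooses $s^n$ with knowledge of the code, but independently of the message and of all other randomness.

The encoder observes $Z_i$, the output of a memoryless channel $V(z|s)$ with input $s_i$. The noises of $V$ and $W$ are independent. The observation arrives after a fixed delay $d\ge0$. The model of [21], which we call *perfect causal SI*, is the case $Z_i=s_i$ and $d=0$.

We say that $V$ has *full rank* if its rows $V(\cdot|s)$ are linearly independent. For example, every binary symmetric channel with crossover probability other than $1/2$ has full rank.

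Let $\mathcal U$ be the set of all maps $u:\mathcal Z\to\mathcal X$ if $d=0$, and the set of constant maps if $d\ge1$. These maps are the *strategies*. Define
$$P(y|u,s)=\sum_z V(z|s)W(y|u(z),s),\qquad P_q(y|u)=\sum_s q(s)P(y|u,s).$$
Mutual information across $P_q$ is denoted by $I_q(U;Y)$. A state distribution $q$ is *blocking* if $P_q(\cdot|u)$ does not depend on $u$.

### 1.1.3 Coding and Constraints

Fix cost functions $\phi:\mathcal X\to[0,\infty)$ and $l:\mathcal S\to[0,\infty)$, and budgets $\Omega,\Lambda>0$. As in [21], we assume that $\phi(x_0)=l(s_0)=0$ for some $x_0$ and $s_0$. Set $\phi_{\max}=\max_x\phi(x)$ and $\mathcal P_\Lambda=\{q:\mathbb E_q\,l(S)\le\Lambda\}$. A sequence $s^n$ is *admissible* if $\sum_i l(s_i)\le n\Lambda$.

**Definition 1.** A code of rate $R$ and length $n$ consists of a set of at least $2^{nR}$ messages, encoding functions $x_i=f_i(m,z^{i-d})$, and a decoder $g(y^n)$. A random code is a probability distribution over codes $(f_\gamma,g_\gamma)$, where $\gamma$ is known to both terminals.

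The message is uniform. A rate is achievable if, for every $\varepsilon>0$ and all large $n$, the error probability can be made at most $\varepsilon$ for all admissible $s^n$.

**Definition 2.** The deterministic code capacity $\mathbb C$ is the supremum of rates achievable by codes with $\sum_i\phi(x_i)\le n\Omega$ for every $m$ and every $z^n$. The random code capacity $\mathbb C^\star$ is the supremum of rates achievable by random codes with $\mathbb E\sum_i\phi(X_i)\le n\Omega$ for every admissible $s^n$. The expectation is over the message, $\gamma$ and $Z^n$.

Thus $\mathbb C$ has the strictest form of the input constraint, and $\mathbb C^\star$ has the weakest. The per-message and message-averaged capacities of [21] all lie between them.

### 1.1.4 In the Absence of Side Information

**Theorem 1** [9]. Without SI, the random code capacity is
$$\min_{q\in\mathcal P_\Lambda}\ \max_{p(x):\,\mathbb E\phi(X)\le\Omega}I_q(X;Y).\tag{1}$$

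The channel is *symmetrizable* if, for some $J(s|x')$, the expression $\sum_sW(y|x,s)J(s|x')$ is symmetric in $x$ and $x'$. For such channels, deterministic codes may fall short of (1) [10].

### 1.1.5 In the Presence of Side Information

**Theorem 2** [21]. With perfect causal SI and $\Omega\ge\phi_{\max}$,
$$\mathbb C^\star=\min_{q\in\mathcal P_\Lambda}\max_{p(u)}I_q(U;Y).$$

In this setting, [21] obtains $\mathbb C=\mathbb C^\star$ under a non-symmetrizability condition on the strategy channel.

## 1.2 Results

### 1.2.1 Random Codes

We begin with two lemmas. The first makes a random code tolerant of a small fraction of arbitrary changes to its output.

**Lemma 3.** Let $0<R<\mathbb C^\star$. There exist $\rho,\eta>0$ such that, for every $\varepsilon>0$ and all large $n$, there are codes $(f_\gamma,g_\gamma)$, $\gamma\in[1:n^2]$, with $\lceil2^{nR}\rceil$ messages and the following properties.

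1. The input cost is at most $n(\Omega-\eta)$ for all $\gamma$, $m$ and $z^n$.
2. Let $s^n$ be admissible, and let $\gamma$ and $m$ be independent and uniform. With probability at least $1-\varepsilon$, we have $g_\gamma(y^n)=m$ for *every* $y^n$ within Hamming distance $\rho n$ of the channel output.

**Lemma 4.** For every $q\in\mathcal P_\Lambda$, we have $\mathbb C^\star\le\max_{p(u)}I_q(U;Y)$. If $d\ge1$, the maximum may be restricted by $\mathbb E\phi(X)\le\Omega$.

The proofs are given in Appendices A.1 and A.2.

### 1.2.2 Deterministic Code Capacity

**Theorem 5.** Fix $V$ and $d\ge0$.

1. If $V$ has full rank, then $\mathbb C=\mathbb C^\star$ for every channel $W$ and all constraints as in Section 1.1.3. In particular, this holds with perfect causal SI.
2. If $V$ does not have full rank, there is a channel $W$, free of constraints, for which $\mathbb C=0$ and $\mathbb C^\star\ge1/2$.

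The proof is given in Appendix A.3.

**Corollary 6.** Let $V$ have full rank, and set $\bar\phi(u)=\max_z\phi(u(z))$.

1. If $d\ge1$ or $\Omega\ge\phi_{\max}$, then
$$\mathbb C=\min_{q\in\mathcal P_\Lambda}\ \max_{p(u):\,\mathbb E\bar\phi(U)\le\Omega}I_q(U;Y).\tag{2}$$
2. In all cases, $\mathbb C>0$ if and only if $\mathcal P_\Lambda$ contains no blocking distribution.
3. With perfect causal SI, $\mathbb C>0$ if and only if $l(s)>\Lambda$ for every state $s$ in which $W(\cdot|x,s)$ does not depend on $x$.

When $d=0$ and the input constraint is active, we do not give a single-letter formula. Theorem 5 does not need one. For perfect causal SI, it shows that both random code bounds of [21] hold for deterministic codes.

### 1.2.3 Broadcast Channels and Noisy Feedback

For a broadcast channel $W(y_1,\dots,y_K|x,s)$, each receiver has its own independent message, and an error occurs if any receiver errs. The capacity regions are the closures of the sets of achievable rate tuples. By *noisy feedback* we mean the single-user model in which $d\ge1$ and $V$ acts on $Y_i$ instead of $s_i$.

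**Theorem 7.** Let $V$ have full rank, with constraints as in Section 1.1.3.

1. For every broadcast channel with state observation $V$, the deterministic and random code capacity regions coincide.
2. With noisy feedback $V$, both $\mathbb C$ and $\mathbb C^\star$ equal (1).

Part 1 requires neither degradedness nor a non-empty interior. Corollary 6 and Theorem 7 are proved in Appendix A.4.

## 1.3 Example

Let $\mathcal X=\mathcal Y=\{0,1\}$ and $\mathcal S=\{\circ,0,1\}$. In the state $\circ$, which costs nothing, $Y=X$. In the other states, which cost 1, the jammer overwrites the input, so that $Y=S$. Assume perfect causal SI, no input constraint, and $0<\Lambda\le1$. Then
$$\mathbb C=1-h(\Lambda/2).\tag{3}$$
In contrast, for $\Lambda>1/2$, deterministic Shannon strategy codes $x_i=\xi(u_i(m),s_i)$ achieve no positive rate. The analysis is given in Appendix A.5.

Thus, the jammer may write a false codeword over 99% of the block, and the decoder still recovers the true message. The next chapter asks what remains of the encoder's advantage when the jammer listens as well.

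# Chapter 2. The Gaussian Channel with a Listening Jammer

## 2.1 Definitions and Previous Results

### 2.1.1 Channel Description

The receiver, the encoder and the jammer observe, respectively,
$$Y_i=X_i+S_i+N_i,\qquad Z_i=S_i+N_i^e,\qquad T_i=X_i+N_i^j.$$
The noise variables are independent centered Gaussians with finite variances $\sigma^2>0$, $\sigma_e^2\ge0$ and $\sigma_j^2\ge0$. The encoder's delay is a fixed integer $d_e\ge1$. The jammer's delay is $d_j\in\{1,2,\dots,\infty\}$, where $d_j=\infty$ means that it does not listen.

### 2.1.2 Coding

The encoder and the jammer send
$$X_i=f_i(M,\Theta,Z^{i-d_e}),\qquad S_i=J_i(M,\Theta',T^{i-d_j}),$$
where $\Theta$ and $\Theta'$ are their independent private randomness. The constraints $\|X^n\|^2\le n\Omega$ and $\|S^n\|^2\le n\Lambda$, with $\Omega,\Lambda>0$, hold for all values of the arguments. There is no peak constraint. The jammer knows the code, and the decoder sees only $Y^n$.

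The capacity $\mathbb C$ is the supremum of rates at which the error probability can be made to vanish uniformly over all jammers. Our converse proofs do not use the jammer's knowledge of $M$, so the results also hold when $M$ is hidden from it.

### 2.1.3 In the Absence of Listening

Let
$$\mathsf C(\Omega)=\tfrac12\log\Big(1+\frac{\Omega}{\Lambda+\sigma^2}\Big).$$

**Theorem 8** [16, 11]. If neither party listens and the jammer does not know the message, the random code capacity is $\mathsf C(\Omega)$. The deterministic code capacity is $\mathsf C(\Omega)$ if $\Omega>\Lambda$, and zero otherwise.

## 2.2 Results

### 2.2.1 List Codes and Control Messages

In a *list code*, the decoder outputs a list of messages. We require that it contain the true message with probability tending to one, uniformly over messages and jammers. In the next three lemmas, a scheme occupies only part of the block, but the jammer may spend its whole energy $n\Lambda$ there.

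**Lemma 9.** Let $\Omega_1>0$, $0<R<\mathsf C(\Omega_1)-1/d_j$ and $n_1=n-o(n)$. There is a list code with length $n_1$, energy $n_1\Omega_1$, $\lceil2^{nR}\rceil$ messages, and list size bounded independently of $n$.

**Lemma 10.** Set $E=3(\Omega+\Lambda+2\sigma^2)$. Let $F\to\infty$ and $Q\ge2$ be integers, possibly depending on $n$, with $FQ\le n$ and $9EQ^{-1/4}\le\Omega$. There is a list code with length $FQ$, energy $9nEQ^{-1/4}$, $\lfloor Q^{F/8}\rfloor$ messages, and list size at most $8Q$.

**Definition 3.** The encoder is *louder* if $\Omega>\Lambda$, *sharper* if $\sigma_e<\sigma_j$, and *faster* if $d_e<d_j$.

**Lemma 11.** If the encoder is louder, sharper or faster, then $\lceil5\log n\rceil$ bits can be sent in $o(n)$ channel uses, with an error probability that vanishes uniformly over messages and jammers. If it is sharper or faster, energy $o(n)$ suffices. If it is louder, energy $n\Omega'$ suffices for any $\Omega'\in(\Lambda,\Omega)$.

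The proofs are given in Appendices B.1–B.3.

### 2.2.2 Capacity

**Theorem 12.**

1. $\mathbb C>0$ if and only if the encoder is louder, sharper or faster.
2. If the encoder is sharper or faster, then for all $\Omega,\Lambda>0$,
$$\mathsf C(\Omega)-\frac1{d_j}\le\mathbb C\le\mathsf C(\Omega).$$

The proof is given in Appendix B.4. We do not determine the exact capacity within this interval, or its value when the encoder is only louder. Taking $d_j=\infty$ gives an exact result, in which the threshold of Theorem 8 disappears.

**Corollary 13.** If the jammer does not listen, then $\mathbb C=\mathsf C(\Omega)$ for all $\Omega,\Lambda>0$ and all finite $\sigma_e$ and $d_e$.

## 2.3 Example

Let $\Omega=\sigma^2=1$, $\Lambda=2$, $\sigma_e=\sigma_j=1$ and $d_e=d_j=100$. By Theorem 12, the capacity is zero. If $\sigma_e$ is lowered by any amount, or if $d_e$ is lowered to 99, the capacity jumps to between 0.197 and 0.208 bits per channel use.

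# Appendix A. Deterministic Codes: Proofs

## A.1 Proof of Lemma 3

Fix $R_0\in(R,\mathbb C^\star)$. Choose $\beta,\rho\in(0,1/4)$ so small that
$$R+h(2\rho)+(2\rho+\beta)\log|\mathcal Y|<(1-3\beta)R_0,\tag{4}$$
and set $\eta=\beta\Omega/2$. Let $J\ge1/\beta$ be a fixed integer, to be chosen large. Define
$$t=\lfloor n/J\rfloor,\qquad n_0=\lceil(1+\beta)t\rceil,\qquad J'=\lfloor(1-2\beta)J\rfloor.$$

*Codebook Generation.* Take $J'$ independent copies of a random code of rate $R_0$ and length $n_0$, with vanishing error probability. To each message $m$, assign an independent uniform tuple $\tau(m)$ of $J'$ messages, one for each copy.

Divide time into $t$ frames of $J$ slots. In each frame, assign distinct slots to the copies by an independent uniform cyclic shift. All of these choices are part of the common randomness.

*Encoding.* Each copy encodes its component of $\tau(m)$, and sends its $i$th symbol in its slot of frame $i$. It uses only the observations from its own slots, which respects the delay $d$. Unused slots carry $x_0$.

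The last $n_0-t$ symbols of each copy are not sent. For the analysis, we complete each copy by a fictitious transmission of these symbols in the state $s_0$. There are at most $\beta n+J$ fictitious outputs in total.

*Decoding.* Let $\mathcal L_r(y^n)$ be the set of tuples produced by the $J'$ decoders, as the real outputs range over the Hamming ball of radius $rn$ around $y^n$ and the fictitious outputs range over all values. Output the unique $m$ with $\tau(m)\in\mathcal L_\rho(y^n)$, if there is one.

*Analysis.* Fix an admissible $s^n$. The total state cost met by a copy is a sum of $t$ independent bounded variables, with mean at most $n\Lambda/J\le(t+1)\Lambda$. By Hoeffding's inequality, with probability tending to one, it is at most $n_0\Lambda$ for every copy. Condition on shifts for which this holds.

The copies are now independent, and each faces an admissible state sequence. Their total input cost has mean at most $J'n_0\Omega\le(1-\beta)n\Omega$, and variance at most $4n^2\phi_{\max}^2/J$, for large $n$. By Chebyshev's inequality, it exceeds $n(\Omega-\eta)$ with probability at most $4\phi_{\max}^2/(J\eta^2)$.

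Let $Y^n$ be the output. With probability tending to one, every completed copy is decoded correctly. In that case, $\tau(m)\in\mathcal L_\rho(y^n)$ for every $y^n$ within distance $\rho n$ of $Y^n$. All of these lists lie in $\mathcal L_{2\rho}(Y^n)$, and
$$|\mathcal L_{2\rho}(Y^n)|\le2^{nh(2\rho)}|\mathcal Y|^{(2\rho+\beta)n+J}.$$
For $m'\ne m$, the tuple $\tau(m')$ is independent of this set, and is uniform over at least $2^{(1-3\beta)nR_0}$ values. By (4) and the union bound, the probability that some such tuple lies in the set tends to zero.

Now let the encoder switch permanently to $x_0$ whenever its next symbol would take the cost above $n(\Omega-\eta)$. Property 1 then always holds. For large $J$ and $n$, the event in property 2 fails with probability at most $\varepsilon/2$, for every admissible $s^n$.

Finally, as in [1], draw $n^2$ independent realizations of this random code. By Hoeffding's inequality, the probability that their average failure probability exceeds $\varepsilon$ for some admissible $s^n$ is at most $|\mathcal S|^ne^{-\varepsilon^2n^2/2}<1$. ∎

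## A.2 Proof of Lemma 4

First let $\mathbb E_q\,l(S)<\Lambda$, and draw the states i.i.d. from $q$. They are admissible with probability tending to one. Hence, a good random code still has vanishing error probability, and its expected cost per symbol is at most $\Omega+o(1)$.

The strategy $U_i$ used at time $i$ is a function of $(M,\gamma,Z^{i-1})$, and $S_i$ is independent of the past. Therefore, $(M,\gamma,Y^{i-1})-U_i-Y_i$ is a Markov chain, with transition law $P_q$. Fano's inequality gives
$$nR(1-o(1))\le I(M;Y^n|\gamma)\le\sum_iI_q(U_i;Y_i).$$
Both bounds follow, using concavity in the input distribution for the second. Since $\Lambda>0$ and $l(s_0)=0$, such distributions $q$ are dense in $\mathcal P_\Lambda$. Continuity in $q$ completes the proof. ∎

## A.3 Proof of Theorem 5

### Part 1

Clearly, $\mathbb C\le\mathbb C^\star$. Fix $0<R<\mathbb C^\star$, and take $\rho$, $\eta$ and the codes $(f_\gamma,g_\gamma)$ from Lemma 3.

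**A test function.** By Lemma 4, no $q\in\mathcal P_\Lambda$ is blocking. Hence, the compact convex set $\{P_q:q\in\mathcal P_\Lambda\}$ is disjoint from the linear space of matrices with identical rows. A separating functional gives a function $\psi:\mathcal U\times\mathcal Y\to[-1,1]$ such that
$$\sum_u\psi(u,y)=0\quad\text{for all }y,\tag{5}$$
and $\sum_{u,y}\psi(u,y)P_q(y|u)>0$ for all $q\in\mathcal P_\Lambda$. Define
$$G(u,s)=\sum_y\psi(u,y)P(y|u,s),\qquad\bar G(s)=\frac1{|\mathcal U|}\sum_uG(u,s).$$
By compactness, there are $\Delta\in(0,1]$ and $\Lambda'>\Lambda$ such that $\mathbb E_q\bar G(S)\ge\Delta$ for all $q\in\mathcal P_{\Lambda'}$.

Choose an integer $B$ with $(B-1)\Lambda'>B\Lambda$. Divide time into $B$ blocks of length $k=\lfloor n/B\rfloor$, ignoring the remainder. Call a block *open* if its state cost is at most $k\Lambda'$. For large $n$, every admissible sequence has at least two open blocks, since otherwise its cost would exceed $(B-1)k\Lambda'>n\Lambda$. In an open block,
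$$\sum_i\bar G(s_i)\ge\Delta k.\tag{6}$$

**An estimator.** Since $V$ has full rank, there is a real matrix $A$ with $VA=I$. Set $e(y|u,z)=\sum_{s'}A(z,s')P(y|u,s')$. Then
$$\sum_zV(z|s)\,e(y|u,z)=P(y|u,s)\quad\text{for all }y,u,s.\tag{7}$$
Let $D\ge1$ be an upper bound on $\sum_y|e(y|u,z)|$. Choose $\delta>0$ such that
$$\delta\le\Delta/16,\qquad2\delta\le\rho,\qquad2\delta\phi_{\max}\le\eta,$$
and set $\theta=\delta\Delta/4$ and $L=\lceil2D^2|\mathcal U|/\theta^2\rceil$. None of these constants depends on $n$.

*Codebook Generation.* An *announcement* is a triple $a=(\gamma,\nu,\mathcal N)$. It consists of a code index $\gamma\in[1:n^2]$, a *tag* $\nu\in[1:n]$, and a set $\mathcal N\subseteq[1:n]$ of at most $BL$ tags. We say that $a$ *names* the tags in $\mathcal N$. The number of announcements is polynomial in $n$.

For each announcement, independently draw a word $c(a)\in(\mathcal U\cup\{*\})^k$ with i.i.d. letters. A letter is $*$ with probability $1-\delta$, and is otherwise uniform on $\mathcal U$. The *support* of a word is the set of positions whose letter is not $*$. Define a vector $v(a)$ by
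$$v_{i,u}(a)=\mathbf 1\{c_i(a)=u\}-\delta/|\mathcal U|.$$
It has mean zero, and $\|v(a)\|^2\le k$. By Hoeffding's inequality and the union bound, for large $n$ we can fix words such that:

- each support has size at most $2\delta k$;
- the supports of two different announcements share at most $2\delta^2k$ positions;
- $|\langle v(a),v(a')\rangle|\le k^{2/3}$ whenever $a\ne a'$.

These words have the following property.

> **List bound.** If the entries of a vector $w$ are bounded by $D$ in absolute value, then at most $L$ announcements satisfy $|\langle v(a),w\rangle|\ge\theta k$.

Indeed, suppose that there are $r\ge1$ such announcements. Sum their vectors with suitable signs and apply the Cauchy–Schwarz inequality, to obtain
$$(r\theta k)^2\le D^2|\mathcal U|k\,(rk+r^2k^{2/3}).$$
Thus $\theta^2\le D^2|\mathcal U|(1/r+k^{-1/3})$, which implies $r\le L$ for large $k$.

*Encoding.* The message of the deterministic code is a triple $(m,\gamma,\nu)$. Its components are therefore independent and uniform. Throughout the transmission, the encoder computes the *background* symbols $\tilde X_i=f_{\gamma,i}(m,Z^{i-d})$.

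In block $b$, it uses an announcement $a_b=(\gamma,\nu,\mathcal N_b)$. On the support of $c(a_b)$, it applies the strategy $c_i(a_b)$, where positions are counted within the block. Everywhere else, it sends $\tilde X_i$. Let $U_i$ denote the strategy actually used at time $i$.

It remains to specify $\mathcal N_b$. Set $\psi(*,y)=0$, and define the score of $a$ in block $b$ and its estimate by
$$\Psi_b(a)=\sum_i\psi(c_i(a),Y_i),\qquad\hat\Psi_b(a)=\sum_i\sum_y\psi(c_i(a),y)\,e(y|U_i,Z_i).$$
Both sums run over block $b$, except that the second omits its last $d$ positions. The encoder thus knows $\hat\Psi_b$ when block $b+1$ begins.

Call $a$ a *suspect* in block $b$ if $\hat\Psi_b(a)\ge\theta k$. By (5), both $\Psi_b(a)$ and $\hat\Psi_b(a)$ have the form $\langle v(a),w\rangle$, where $w$ does not depend on $a$ and has entries bounded by $D$. By the list bound, each block has at most $L$ suspects. Let $\mathcal N_b$ be the set of tags of all suspects in blocks before $b$.

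The input cost never exceeds $n(\Omega-\eta)+2\delta n\phi_{\max}\le n\Omega$.

*Decoding.* An announcement $a$ is *heard* in block $b$ if $\Psi_b(a)\ge2\theta k$. It is *valid* in block $b$ if it is heard there and names the tag of every announcement heard in an earlier block.

The decoder finds the last block that contains a valid announcement, and selects one such announcement $(\hat\gamma,\hat\nu,\hat{\mathcal N})$. It outputs $(g_{\hat\gamma}(Y^n),\hat\gamma,\hat\nu)$. If no announcement is valid, it declares an error.

*Analysis of Probability of Error.* Fix an admissible $s^n$. Realize the channel by drawing a potential output $Y_i(x)\sim W(\cdot|x,s_i)$ for every $i$ and $x$, independently of everything else. Set $Y_i=Y_i(X_i)$ and $\tilde Y_i=Y_i(\tilde X_i)$. Then $\tilde Y^n$ is the output of the background code, and it is independent of $\nu$.

Each of the following three statements holds with probability $1-o(1)$, uniformly in $s^n$.

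*(a) Every heard announcement is a suspect in its block.* The strategy $U_i$ is determined by the message and $Z^{i-1}$. By (7), for fixed $a$, the difference $\Psi_b(a)-\hat\Psi_b(a)$ is a sum of bounded martingale differences, plus a term of size at most $d$. By Azuma's inequality, it exceeds $\theta k$ with exponentially small probability. A union bound over $a$ and $b$ proves (a).

*(b) In every open block $b$, the announcement $a_b$ is heard.* Given the past at the start of the block, $\Psi_b(a_b)$ is a sum of independent terms in $[-1,1]$, with mean
$$\delta\sum_i\bar G(s_i)+\langle v(a_b),w\rangle,\qquad\text{where }w_{i,u}=G(u,s_i).$$
The first term is at least $4\theta k$, by (6). The vector $w$ depends only on $s^n$. By the list bound, at most $L$ announcements satisfy $|\langle v(a),w\rangle|\ge\theta k$, and $\nu$ is the tag of one of them with probability at most $L/n$. Otherwise, the mean is at least $3\theta k$, and Hoeffding's inequality proves (b).

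*(c) In each block $b$, no heard announcement other than $a_b$ names $\nu$.* Define $\tilde\Psi_b$ like $\Psi_b$, with $\tilde Y$ in place of $Y$. Within block $b$, the two outputs differ only on the support of $c(a_b)$. Thus, for $a\ne a_b$,
$$|\Psi_b(a)-\tilde\Psi_b(a)|\le4\delta^2k\le\theta k.$$
Every heard $a\ne a_b$ therefore satisfies $\tilde\Psi_b(a)\ge\theta k$. Over all blocks, the announcements that satisfy this inequality form a set of size at most $BL$, which is independent of $\nu$. Together they name at most $(BL)^2$ tags. Hence, (c) fails with probability at most $(BL)^2/n$.

Assume (a)–(c), and let $b_1<b_2$ be open blocks. By (a) and (b), $a_{b_2}$ is valid. So the last block $b^*$ with a valid announcement satisfies $b^*\ge b_2>b_1$. Since $a_{b_1}$ was heard, every valid announcement in block $b^*$ names $\nu$. By (c), it must be $a_{b^*}$. The decoder thus recovers $\gamma$ and $\nu$.

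Finally, $Y^n$ differs from $\tilde Y^n$ in at most $2\delta n\le\rho n$ positions. By Lemma 3, $g_\gamma(Y^n)=m$ with probability at least $1-\varepsilon$. The total error probability is at most $\varepsilon+o(1)$, so $R$ is achievable. ∎

### Part 2

Choose $\lambda\ne0$ with $\sum_s\lambda(s)V(z|s)=0$ for all $z$. Then $\sum_s\lambda(s)=0$. Normalize the negative and positive parts of $\lambda$ to obtain distributions $q_0$ and $q_1$. They induce the same distribution $r$ on $\mathcal Z$.

Let $\mathcal X=\{0,1\}$ and $Y=X+\mathbf 1\{\lambda(S)>0\}$, with all costs zero. If the indicator equals one with probability $\alpha$, a uniform input gives $I(X;Y)=1-h(\alpha)/2$. Hence, $\mathbb C^\star\ge1/2$ by Theorem 1.

Given a deterministic code $(f,g)$, the jammer draws a uniform message $M'$ and a sequence $Z'^n$ i.i.d. from $r$. It computes the codeword $X'^n=f(M',Z'^n)$, and draws $S_i\sim q_{X_i'}$ independently. Then $Z^n$ is i.i.d. from $r$ and independent of $(M',Z'^n)$, and
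$$Y^n=f(M,Z^n)+f(M',Z'^n).$$
By symmetry, $\Pr(g(Y^n)=M)=\Pr(g(Y^n)=M')$. These probabilities sum to at most $1+\Pr(M=M')$. The error probability is therefore at least $1/4$ for some $s^n$, whenever there are two or more messages. ∎

## A.4 Proofs of Corollary 6 and Theorem 7

**Corollary 6.** Apply Theorem 1 to the channel $P(y|u,s)$ with input cost $\bar\phi$. It shows that $\mathbb C^\star$ is always at least the right side of (2). Under the assumption of part 1, Lemma 4 gives the reverse inequality. Theorem 5 then proves part 1.

If some $q\in\mathcal P_\Lambda$ is blocking, then $\mathbb C=0$ by Lemma 4. Otherwise, take $p(u)$ of full support with $\mathbb E\bar\phi(U)\le\Omega$, by placing most of its mass on the constant strategy $x_0$. Then $I_q(U;Y)$ is positive and continuous on the compact set $\mathcal P_\Lambda$, so the right side of (2) is positive. This proves part 2.

With perfect causal SI, a strategy can be changed at a single state. Hence, $q$ is blocking exactly when $W(\cdot|x,s)$ is independent of $x$ for every $s$ in the support of $q$. Part 3 follows. ∎

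**Theorem 7, part 1.** Take a rate tuple achievable by random codes, and call a receiver *active* if its rate is positive. We may assume that there is one. Lower each active rate by an arbitrarily small amount.

Run the construction of Lemma 3 with an independent table $\tau$ for each active receiver. Choose $\beta$ and $\rho$ so that (4) holds for all of them. The union bound gives property 2 for all active receivers simultaneously.

Each active receiver has a positive single-user random code capacity, since the other messages can be absorbed into the common randomness. It thus has its own test function and estimator, as in Appendix A.3. Use the smallest $\Delta$ and $\Lambda'$, the largest $D$, and one common set of control words. Allow $|\mathcal N|\le KBL$, and let the encoder name the suspects of all active receivers. Attach $(\gamma,\nu)$ to the message of one active receiver. Statements (a)–(c) hold for each active receiver, with $K(BL)^2/n$ as the bound in (c). So each of them recovers $(\gamma,\nu)$, and then its message.

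**Part 2.** The proof of Lemma 4 applies unchanged, and gives the upper bound (1).

For achievability, apply Lemma 3 to the random codes of Theorem 1, which ignore $Z^n$. The background output $\tilde Y^n$ is then independent of $\nu$. Take $A$ with $VA=I$, and use the estimator $e(y|u,z)=A(z,y)$. Its conditional mean given $Y_i$ and the past is $\mathbf 1\{Y_i=y\}$, so the martingale argument in (a) holds. The rest of the proof of Theorem 5 is unchanged. ∎

## A.5 Analysis of the Example

A strategy affects the output only through the bit $u(\circ)$. If this bit is uniform and $q\in\mathcal P_\Lambda$, the output differs from it with probability at most $\Lambda/2$. By Fano's inequality, $I_q(U;Y)\ge1-h(\Lambda/2)$. The choice $q(0)=q(1)=\Lambda/2$ gives a binary symmetric channel with exactly this capacity. Now (3) follows from Corollary 6.

A Shannon strategy code is described by the binary words $(\xi(u_i(m),\circ))_{i=1}^n$. Let the jammer choose a uniform message $M'$ and one of the two halves of the block, each with probability $1/2$. It overwrites that half with the corresponding half of the word of $M'$. For $\Lambda>1/2$ and large $n$, this is admissible. The output law is invariant under exchanging $M$ and $M'$, so the error probability is at least $1/4$. ∎

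# Appendix B. The Gaussian Channel: Proofs

Below, "w.h.p." means with probability tending to one, uniformly over messages and jammers. Each scheme meets its energy budget w.h.p. To enforce the budget surely, the encoder falls silent before exceeding it. This changes the error probability by $o(1)$, so we analyze the schemes without this cutoff.

## B.1 Proof of Lemma 9

Choose an integer $b\le d_j$ and numbers $0<\rho<\rho_1$ such that
$$\rho_1^2<\frac{\Omega_1}{\Omega_1+\Lambda+\sigma^2},\qquad R+\frac1b<-\tfrac12\log(1-\rho^2).$$
Divide time into frames of length $b$, with the last one possibly shorter. For a choice $\epsilon$ of one sign per frame, let $\epsilon\circ c$ be the vector $c$ with each frame multiplied by its sign.

*Codebook Generation.* Draw independent uniform unit vectors $c(m)\in\mathbb R^{n_1}$, conditioned on $\|c(m)\|_\infty\le n^{-1/4}$. The conditioning event has probability at least $1/2$ for large $n$. Let $\mathcal V$ be a $(\rho_1-\rho)$-net of the unit sphere, of size $2^{O(n)}$.

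Say that $m$ *matches* $v\in\mathcal V$ if $\langle\epsilon\circ c(m),v\rangle\ge\rho$ for some $\epsilon$. A spherical cap of correlation $\rho$ has normalized measure at most $(1-\rho^2)^{(n_1-1)/2}$. So the expected number of messages that match a given $v$ is at most
$$2\lceil2^{nR}\rceil\,2^{\lceil n_1/b\rceil}(1-\rho^2)^{(n_1-1)/2}\le2^{-\kappa n},$$
for some $\kappa>0$. By independence, more than $L$ messages match $v$ with probability at most $2^{-\kappa n(L+1)}$. For a large constant $L$, we can therefore fix a codebook in which at most $L$ messages match each $v\in\mathcal V$.

*Encoding.* Draw independent uniform signs $\epsilon$, and send $X=\sqrt{n_1\Omega_1}\,\epsilon\circ c(m)$.

*Decoding.* List every $m$ with $\max_\epsilon\langle\epsilon\circ c(m),Y\rangle\ge\rho_1\|Y\|$. Every listed message matches the net point nearest to $Y/\|Y\|$, so the list has size at most $L$.

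*Analysis of Probability of Error.* Since $b\le d_j$, the jammer's symbols in a frame depend only on the signs of earlier frames. Thus, $\langle X,S\rangle$ is a sum of martingale differences, one for each frame. Each frame of $X$ has energy at most $b\Omega_1\sqrt n$. By the Cauchy–Schwarz inequality within frames,
$$\mathbb E\langle X,S\rangle^2\le b\Omega_1\sqrt n\cdot n\Lambda=o(n^2).$$
The receiver's noise is independent of $(X,S)$. Hence, w.h.p.,
$$\langle X,Y\rangle=n\Omega_1+o(n),\qquad\|Y\|^2\le n(\Omega_1+\Lambda+\sigma^2)+o(n).$$
By the choice of $\rho_1$, the true message is listed. ∎

## B.2 Proof of Lemma 10

Use $F$ frames of $Q$ slots. Set $A^2=9nE/(FQ^{1/4})$, $\ell=FQ^{1/4}/9$ and $r=\lceil F/3\rceil$.

*Codebook Generation.* For each message, independently select one uniform slot in each frame. For a fixed set of at most $\ell$ slots, a codeword has $r$ or more slots in the set with probability at most
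$$\Big(\frac{e\ell}{rQ}\Big)^r\le Q^{-3r/4}\le Q^{-F/4}.$$
The probability that more than $8Q$ codewords do so is at most $(Q^{-F/8})^{8Q+1}<2^{-FQ}$. There are at most $2^{FQ}$ sets. Hence, we can fix a codebook in which this happens for no set of at most $\ell$ slots.

*Encoding.* Send $\pm A$ in each selected slot, with a fresh uniform sign, and zero elsewhere.

*Decoding.* Call a slot *loud* if $|Y_i|\ge A$. If at most $\ell$ slots are loud, list the codewords with at least $r$ loud slots. Otherwise, output the empty list.

*Analysis of Probability of Error.* The received energy is at most $nE$ w.h.p., so at most $nE/A^2=\ell$ slots are loud. For any value of $S_i+N_i$, at least one of the two signs makes a selected slot loud. Since $d_j\ge1$, the sign is independent of $S_i+N_i$ and of the past. Each selected slot is thus loud with conditional probability at least $1/2$. By Azuma's inequality, the true codeword is listed w.h.p. ∎

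## B.3 Proof of Lemma 11

Let $r=\lceil5\log n\rceil$, and let $w\in\{0,1\}^r$ be the control message.

### The Louder Encoder

Choose a prime $p\in[n^{1/4},2n^{1/4}]$, and index $p^2$ slots by $\mathbb F_p^2$. Assign to each $w$ a distinct polynomial of degree at most 20, and let $\mathcal A_w$ be its graph. Each graph has $p$ slots, and two graphs share at most 20.

The encoder sends $\pm\sqrt{n\Omega'/p}$ on $\mathcal A_w$, with fresh uniform signs, and zero elsewhere. The decoder chooses the graph with the largest received energy.

The sum $\sum_iX_i(S_i+N_i)$ consists of martingale differences. Its variance is at most $(n\Omega'/p)(n\Lambda+p\sigma^2)=o(n^2)$. So the received energy on $\mathcal A_w$ is at least $n\Omega'-o(n)$ w.h.p. On every other graph, the norm of the output is at most
$$\sqrt{n\Lambda}+\sqrt{20n\Omega'/p}+\|N\|=\sqrt{n\Lambda}+o(\sqrt n)\quad\text{w.h.p.},$$
where $N$ is the noise in the $p^2$ slots. Since $\Omega'>\Lambda$, the decoder is correct.

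### The Sharper Encoder

Since $\sigma_e<\sigma_j$, we can choose constants $P_0$ and $\tau$ such that
$$\sigma^2+\sigma_e^2<\tau<\sigma^2+v,\qquad\text{where }v=\frac{P_0\sigma_j^2}{P_0+\sigma_j^2}.$$
Let $t=\lceil\log^2n\rceil$. Reserve disjoint sets $\mathcal A_{k,\beta}$ of $t$ slots each, for $k\in[1:r]$ and $\beta\in\{0,1\}$.

*Encoding.* First, send i.i.d. $\mathcal N(0,P_0)$ symbols in all reserved slots. Then wait $d_e$ slots. For each $i\in\bigcup_k\mathcal A_{k,w_k}$, form the prediction $\hat Y_i=X_i+Z_i$, rounded to a multiple of $1/n$ and clipped to $[-n,n]$.

The word $w$ and these predictions occupy $O(\log^4n)$ bits. Send them with the list code of Lemma 10, taking $Q=\lceil\sqrt n\rceil$ and $F=\lceil n^{1/4}\rceil$. This uses $O(n^{3/4})$ slots and energy $O(n^{7/8})$.

*Decoding.* Accept a list entry $(w',(\hat Y_i'))$ if
$$\sum_{i\in\mathcal A_{k,w_k'}}(Y_i-\hat Y_i')^2\le\tau t\quad\text{for every }k.\tag{8}$$
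Output the word $w'$ of an accepted entry.

*Analysis of Probability of Error.* Since $|S_i|\le\sqrt{n\Lambda}$, no clipping occurs w.h.p. Then $Y_i-\hat Y_i$ equals $N_i-N_i^e$ up to an error of $1/n$. By Chernoff's bound, the true entry satisfies (8) w.h.p.

It remains to exclude false entries. Let $\mathcal H=\bigcup_k\mathcal A_{k,1-w_k}$ be the set of slots whose predictions are not disclosed. Condition on $(T_i)_{i\in\mathcal H}$, and on all private randomness and noise variables except $(X_i,N_i,N_i^j)_{i\in\mathcal H}$.

The encoder never reuses $X_i$ for $i\in\mathcal H$, and the jammer sees it only through $T_i$. By induction over time, the conditioning fixes all of the jammer's symbols and all inputs outside $\mathcal H$. It therefore fixes the decoder's list. The outputs $(Y_i)_{i\in\mathcal H}$ are conditionally independent Gaussians, each with variance $\sigma^2+v$.

For such a Gaussian $Y$, any constant $a$ and any $\lambda>0$,
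$$\mathbb E\,e^{-\lambda(Y-a)^2}\le\big(1+2\lambda(\sigma^2+v)\big)^{-1/2}.$$
An entry with $w'\ne w$ must satisfy (8) on a set of $t$ slots contained in $\mathcal H$. The conditional probability of this is at most
$$\Big[e^{\lambda\tau}\big(1+2\lambda(\sigma^2+v)\big)^{-1/2}\Big]^t.$$
Since $\tau<\sigma^2+v$, a small $\lambda$ makes this at most $e^{-ct}$, for some $c>0$. The list has $O(\sqrt n)$ entries, and $\sqrt n\,e^{-ct}\to0$.

### The Faster Encoder

The bits are sent in consecutive segments. A segment contains $H=\lceil n^{0.9}\rceil$ *call* slots, spaced $2d_e$ apart. Each call slot is followed, $d_e$ slots later, by its *answer* slot. W.h.p., all noise samples in the entire transmission have magnitude at most $\log n$. We bound the errors that occur on this event.

*Decoding.* A call at time $i$ is *loud* if $|Y_i|\ge n^{0.4}$. It is *answered* if $|Y_{i+d_e}|\ge n^{0.1}$. Output 0 if some loud call in the segment is unanswered, and 1 otherwise.

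*Sending 0.* The encoder sends $2n^{0.4}$ in a uniformly chosen call slot $i^*$, and is otherwise silent.

Let $S^\circ$ be the sequence that the jammer would send, with the same noise and private randomness, if the encoder remained silent from the start of the segment. This sequence is independent of $i^*$. Since $d_e<d_j$, it agrees with the actual jamming sequence up to and including time $i^*+d_e$.

At most $4\Lambda n^{0.8}$ entries of $S^\circ$ exceed $n^{0.1}/2$ in magnitude. With probability $1-O(n^{-0.1})$, neither $i^*$ nor $i^*+d_e$ is among them. The call at $i^*$ is then loud and unanswered.

*Sending 1.* The encoder is silent in all call slots. Whenever it observes $|Z_i|\ge n^{0.4}/2$ in a call slot, it sends a fresh uniform number from $[-n^{0.35},n^{0.35}]$ in the answer slot. It does so at most $16\Lambda n^{0.2}$ times, and is otherwise silent.

Each such observation requires $|S_i|\ge n^{0.4}/4$, so this limit never prevents an answer. Every loud call triggers an answer, because $|Z_i|\ge|Y_i|-2\log n$. The answer is independent of the jammer's symbol and of the noise in its slot. The resulting output has magnitude below $n^{0.1}$ with conditional probability at most $n^{-0.25}$. Hence, some loud call remains unanswered with probability $O(n^{-0.05})$.

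Over all $r$ bits, the error probability tends to zero. The total length and the total energy are both $O(n^{0.9}\log n)$. ∎

## B.4 Proof of Theorem 12

### Achievability

The transmission has two phases. First, send the message $m$ with a list code of rate $R$ and bounded list size $L$.

For the second phase, fix a prime $p\in[n^2,2n^2]$. Regard the binary digits of each message as the coefficients of a polynomial over $\mathbb F_p$, of degree $O(n)$. The encoder draws a fresh uniform $\alpha\in\mathbb F_p$ and sends the pair $(\alpha,m(\alpha))$ by Lemma 11. The lemma applies after conditioning on this pair and on the first phase.

The decoder outputs the listed message that agrees with the pair. The list is independent of $\alpha$, so a false entry agrees with probability $O(Ln/p)=o(1)$.

For positivity, use Lemma 10 in the first phase, with a large constant $Q$ and $F=\lfloor n/(2Q)\rfloor$. The rate tends to $(\log Q)/(16Q)>0$, and the energy is $9nEQ^{-1/4}$. In each of the three cases of Lemma 11, a large enough $Q$ keeps the total energy below $n\Omega$.

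If the encoder is sharper or faster, the second phase needs only $o(n)$ time and energy. Use Lemma 9 in the first phase with $\Omega_1<\Omega$, and let $\Omega_1\to\Omega$. This gives the lower bound in part 2.

### Upper Bound

Let the jammer send i.i.d. $\mathcal N(0,\Lambda_1)$ symbols, with $\Lambda_1<\Lambda$. It meets its budget w.h.p. Since $d_e\ge1$, the variable $S_i+N_i$ is independent of $(X_i,M,Y^{i-1})$. With $h$ now denoting differential entropy,
$$I(M;Y^n)\le\sum_i\big[h(Y_i)-h(S_i+N_i)\big]\le\frac n2\log\Big(1+\frac{\Omega}{\Lambda_1+\sigma^2}\Big).$$
Fano's inequality and the limit $\Lambda_1\to\Lambda$ give $\mathbb C\le\mathsf C(\Omega)$.

### Zero Capacity

Suppose that $\Omega\le\Lambda$, $\sigma_e\ge\sigma_j$ and $d_e\ge d_j$. The jammer runs a copy of the encoder with an independent message $M'$ and independent randomness $\Theta''$. It feeds this copy with $T_i+N_i''$, where $N_i''$ is independent Gaussian noise of variance $\sigma_e^2-\sigma_j^2$, and transmits the copy's output. Since $d_j\le d_e$ and $\Omega\le\Lambda$, this strategy is allowed. It results in
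$$X_i=f_i\big(M,\Theta,(S+N^e)^{i-d_e}\big),\qquad S_i=f_i\big(M',\Theta'',(X+N^j+N'')^{i-d_e}\big).$$
Exchanging $(M,\Theta,N^e)$ with $(M',\Theta'',N^j+N'')$ preserves their joint law. It exchanges $X^n$ and $S^n$, and leaves $Y^n$ unchanged. Every decoder therefore outputs $M'$ with the same probability as $M$. With two or more messages, its error probability is at least $1/4$, so $\mathbb C=0$. ∎
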